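# The Test Error of Noise Annealing in Semi-Dual Neural Optimal Transport: Sharp Rates, Curvature, and the Return of Spurious Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise of size $\varepsilon$ to the source removes the spurious solutions of semi-dual optimal transport on the training set. We determine what the trained map does on new data. For $N$ samples on any closed $C^2$ manifold of dimension $m\ge5$, Gaussian noise, and arbitrary bounded targets, the worst-case test error has order exactly
$$\min\{1,\ \varepsilon+N^{-2/m}/\varepsilon\}.$$
No density bound, regularity of the potential, or existence of a Monge map is assumed. The terminal noise level $N^{-1/m}$ proposed by Chu, Choi and Kwon is therefore the only rate-optimal scale: less noise is statistically harmful even under exact optimization. In every dimension we also identify a second scale, $N^{-2/m}$. Above it, annealing recovers an optimal plan. Below it, spurious solutions return on new data for every positive source density and every regular target. The upper bounds rest on a new convexity property: after smoothing, a convex function of a Brenier map is a difference of convex functions of size $1/\varepsilon$.

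## 1. Introduction

Semi-dual neural optimal transport (SNOT) learns a potential $V$ and a map $T$ from the problem
$$\sup_V\inf_T\ \int\Big[\tfrac12|x-T(x)|^2-V(T(x))\Big]d\mu(x)+\int V\,d\nu \tag{1}$$
(Rout et al., 2022; Fan et al., 2023). When the source $\mu$ lives on a manifold of dimension $m<d$, a solution need not transport $\mu$ to the target $\nu$. Choi et al. (2025) remove these *spurious solutions* by training on noisy inputs $X+\varepsilon Z$ and annealing $\varepsilon$.

Chu, Choi and Kwon (2026) ask where the annealing should stop when only $N$ samples are available. For $m\ge3$ and a regular target, they bound the error of the training plan by a power of $\varepsilon+N^{-1/m}$, and they propose the terminal level $\varepsilon_{\rm stat}\asymp N^{-1/m}$. Their bound only improves as $\varepsilon$ decreases. Their reason for stopping is that optimization becomes ill-conditioned.

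A map is learned in order to be applied to new inputs, and a bound on the training plan does not control this use. For $\varepsilon\ll N^{-1/m}$ the noisy training inputs form small clouds that a new input almost never meets. Even at $\varepsilon_{\rm stat}$, the standard Lipschitz estimate for smoothed maps gives an error of order one. We determine the test error, measured by the two criteria with which Chu et al. evaluate their models: the error in the generated distribution and the error in the transport cost.

**Why the map generalizes below the sample spacing.** A recovered map is the gradient of a convex function $\varphi$, and it suffices to test its output against convex functions $g$. We show that $x\mapsto\mathbb E\,g(\nabla\varphi(x+\varepsilon Z))$ is a difference of convex functions with Lipschitz constants $O(1/\varepsilon)$. Such functions vary, in an averaged sense, on the scale $\sqrt\varepsilon$. The effective sample size is therefore $N\varepsilon^{m/2}$, although a noise ball contains only about $N\varepsilon^m$ samples.

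**Why small noise overfits.** On a curved manifold, a new point lies at height about $N^{-2/m}$ above the chords that join nearby samples. When mass must be split, the trained map decides how to split it by reading the normal coordinate at resolution $\varepsilon$. It mistakes this height for noise, and a fraction $N^{-2/m}/\varepsilon$ of the mass goes to the wrong place.

The main results are the following.

- (Theorems 3.2 and 3.3) A stability inequality and a generalization bound hold uniformly over all potentials, for every source on the manifold and every bounded target.
- (Theorem 4.1) For $m\ge5$, the worst-case test error has order $\min\{1,\varepsilon+N^{-2/m}/\varepsilon\}$ on every closed manifold.
- (Corollary 3.4 and Theorem 5.1) For every $m\ge1$, the threshold for recovery is $\varepsilon\asymp N^{-2/m}$. For bounded noise, a positive source density and a regular target, annealing succeeds if and only if $N\varepsilon^{m/2}\to\infty$.

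Proofs are in Appendices A–C. Related work is discussed in Appendix D.

## 2. Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $B(x,r)$ denote a closed ball. Throughout, $\mathcal M\subset B$ is a *closed manifold*: a compact embedded $C^2$ submanifold without boundary, of dimension $1\le m<d$. We take $\mu\in\mathcal P(\mathcal M)$ and $\nu\in\mathcal P(B)$. We write $W_2^2$ for the optimal transport cost associated with $|x-y|^2$.

The noise $Z$ is either standard Gaussian or *bounded*, by which we mean that it has a compactly supported $C^1$ density. Its density is $\rho$, and $I_\rho=\int|\nabla\rho|$. For Gaussian noise, $I_\rho=\mathbb E|Z|\le\sqrt d$. Given a probability measure $\alpha$ and $\varepsilon\in(0,1]$, let $\alpha_\varepsilon$ be the law of $X+\varepsilon Z$, where $X\sim\alpha$ is independent of $Z$. Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal M$ and $\rho$.

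**Recovered maps.** Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$, and put
$$\mathcal T=\{\nabla\varphi:\varphi\in\mathcal C\}.$$
For a potential $V$ on a compact set $\mathcal Y\subset B$, the recovery step in (1) selects
$$T_V(w)\in\arg\min_{y\in\mathcal Y}\{\tfrac12|w-y|^2-V(y)\}.$$
Almost everywhere, this is the gradient of $w\mapsto\max_{y\in\mathcal Y}\{\langle w,y\rangle-\frac12|y|^2+V(y)\}$. Hence $T_V\in\mathcal T$, whatever $V$ is.

**Training.** Let $\mu_N$ be the empirical measure of independent samples $X_1,\dots,X_N\sim\mu$. Noise is redrawn each time a sample is used, so the training source is $\mu_{N,\varepsilon}=(\mu_N)_\varepsilon$. A *trained map* is any $\widehat T\in\mathcal T$, depending measurably on the sample, such that
$$\widehat T_\#\mu_{N,\varepsilon}=\nu. \tag{2}$$
Since $\mu_{N,\varepsilon}$ is absolutely continuous, such maps exist, and the map recovered from any optimal potential for $(\mu_{N,\varepsilon},\nu)$ is one of them (Brenier, 1991; Choi et al., 2025). For Gaussian noise, $\widehat T$ is unique Lebesgue almost everywhere.

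**Testing.** A new point $X\sim\mu$ is sent to $T(X+\varepsilon Z)$. Applying the criteria of Chu et al. (2026, Section 6.2) to this generator gives
$$D_{\rm target}(T)=W_2^2(T_\#\mu_\varepsilon,\nu),\qquad D_{\rm cost}(T)=\Big|\mathbb E_{X,Z}|X-T(X+\varepsilon Z)|^2-W_2^2(\mu,\nu)\Big|.$$
The *test error* is $D=D_{\rm target}+D_{\rm cost}\le8$. It vanishes exactly when the law of $(X,T(X+\varepsilon Z))$ is an optimal plan between $\mu$ and $\nu$.

## 3. Smoothed Recovery Maps Generalize

### 3.1 A second-order stability inequality

**Lemma 3.1 (Convex functions of a smoothed Brenier map).** For $\varphi,g\in\mathcal C$, set
$$F(x)=\int g\big(\nabla\varphi(x+\varepsilon z)\big)\rho(z)\,dz,\qquad G(x)=\frac1\varepsilon\int\varphi(x+\varepsilon z)\,|\nabla\rho(z)|\,dz.$$
Then $F$ and $G$ are $(I_\rho/\varepsilon)$-Lipschitz, and both $G$ and $G-F$ are convex on $\mathbb R^d$.

For a general bounded map in place of $\nabla\varphi$, the function $F$ can oscillate with amplitude of order one at wavelength $\varepsilon$. A decomposition into convex functions then has size at least of order $\varepsilon^{-2}$. Convexity of $\varphi$ saves a full power of $\varepsilon$.

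For compactly supported probability measures, define
$$\mathsf d(\alpha,\beta)=\sup_{g\in\mathcal C}\Big|\int g\,d(\alpha-\beta)\Big|.$$

**Theorem 3.2 (Stability against convex test functions).** For all $\alpha,\beta\in\mathcal P(B)$ and all $T\in\mathcal T$,
$$\mathsf d(T_\#\alpha_\varepsilon,T_\#\beta_\varepsilon)\le\frac{3I_\rho}{\varepsilon}\,\mathsf d(\alpha,\beta).$$

The corresponding inequality for $W_1$ is elementary. The gain is that, for $m\ge5$, empirical measures on $\mathcal M$ converge in $\mathsf d$ at rate $N^{-2/m}$, the square of their rate in $W_1$.

### 3.2 Finite-sample guarantees

For $n>0$, let
$$r_m(n)=\begin{cases}n^{-1/2},&m\le3,\\ n^{-1/2}\log(2+n),&m=4,\\ n^{-2/m},&m\ge5.\end{cases}$$

**Theorem 3.3 (Generalization, uniformly over potentials).** For every $\mu\in\mathcal P(\mathcal M)$, $N\ge1$ and $\varepsilon\in(0,1]$,
$$\mathbb E\sup_{T\in\mathcal T}\mathsf d(T_\#\mu_\varepsilon,T_\#\mu_{N,\varepsilon})\le C\,r_m(N\varepsilon^{m/2}). \tag{3}$$
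Consequently, for every $\nu\in\mathcal P(B)$ and every data-dependent $T\in\mathcal T$,
$$\mathbb E\,D(T)\le C\varepsilon+C\,r_m(N\varepsilon^{m/2})+8\,\mathbb E\,\mathsf d(T_\#\mu_{N,\varepsilon},\nu). \tag{4}$$
The term $C\varepsilon$ can be omitted when bounding $D_{\rm target}$ alone. For a trained map, the last term is zero.

The last term of (4) is a training residual, so the bound applies to the map recovered from any learned potential, optimal or not. It also covers sampled targets. If $T$ is trained against $n$ samples of a target carried by a closed $k$-dimensional manifold, the residual is $O(r_k(n))$, by the entropy estimate in Appendix A.3.

**Corollary 3.4 (Recovery above the threshold).** Suppose $\varepsilon_N\to0$ and $N\varepsilon_N^{m/2}\to\infty$. Then $\mathbb E\,D(\widehat T)\to0$ for all $\mu,\nu$. Moreover, the $W_2$ distance from the law of $(X,\widehat T(X+\varepsilon_NZ))$, given the sample, to the set of optimal plans tends to zero in probability.

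**Practical takeaway.** The noise does not have to fill the gaps between samples. If $\mu$ has a density on $\mathcal M$ and $N^{-2/m}\ll\varepsilon\ll N^{-1/m}$, the training and test inputs are asymptotically mutually singular, and the map still generalizes.

## 4. The Bias–Overfitting Tradeoff for Noise Scheduling

In this section the noise is Gaussian.

**Theorem 4.1 (Sharp test error).** Let $\mathcal M$ be any closed manifold of dimension $m\ge5$. There are $c,C,N_0>0$ such that, for all $N\ge N_0$ and all $\varepsilon\in(0,1]$,
$$c\min\Big\{1,\varepsilon+\frac{N^{-2/m}}\varepsilon\Big\}\le\sup_{\mu\in\mathcal P(\mathcal M),\ \nu\in\mathcal P(B)}\mathbb E\,D(\widehat T)\le C\min\Big\{1,\varepsilon+\frac{N^{-2/m}}\varepsilon\Big\}.$$
For $m=4$, the same holds with an extra factor $\log N$ in the upper bound.

The two terms come from different examples. The overfitting term is attained by one fixed pair $(\mu,\nu)$, a curved one-to-many problem in which each source point splits its mass between two targets.

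**Proposition 4.2 (Overfitting).** Let $m\ge1$. There are a cube $U\subset\mathbb R^m$, a chart $\chi:U\to\mathcal M$ and a target $\nu\in\mathcal P(B)$ with the following property. Let $\mu=\chi_\#\mathrm{Unif}(U)$. For every $\varepsilon\in(0,1]$ and every sample $\chi(s_1),\dots,\chi(s_N)$,
$$D_{\rm target}(\widehat T)\ge c\min\Big\{1,\frac{N^{-2/m}}\varepsilon\Big\}-C(\omega+\varepsilon),\qquad \omega=W_2\Big(\frac1N\sum_i\delta_{s_i},\mathrm{Unif}(U)\Big).$$

This inequality is deterministic. Placing the samples on a regular grid does not remove the effect.

**Proposition 4.3 (Bias).** Let $m\ge1$. For every $\varepsilon\in(0,1]$ there are two-point measures $\mu\in\mathcal P(\mathcal M)$ and $\nu\in\mathcal P(B)$ such that $D(\widehat T)\ge c\varepsilon$ for every sample.

**Practical takeaway.** For $m\ge5$, the schedule $\varepsilon=N^{-a}$ with $0\le a\le2/m$ has worst-case test error of order $N^{-\min\{a,\,2/m-a\}}$. The best rate is $N^{-1/m}$, and only $\varepsilon\asymp\varepsilon_{\rm stat}$ attains it. Until the error saturates, undershooting this level by a given factor costs as much as overshooting it by that factor.

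## 5. Curvature Brings Back Spurious Solutions

Failure below $N^{-2/m}$ is not confined to specially built examples. Let $\mathcal E$ be the set of $x\in\mathcal M$ for which there are a unit vector $n$ and a number $\kappa>0$ with
$$\langle x'-x,n\rangle\le-\kappa|x'-x|^2\qquad\text{for all }x'\in\mathcal M. \tag{5}$$
If $\mathcal M$ lies on a sphere, as it does for normalized data, then $\mathcal E=\mathcal M$. For every closed manifold, $\mathcal E$ contains a nonempty relatively open set (Lemma B.1). Thus $\mu(\mathcal E)>0$ whenever $\mu$ has a positive density.

Call $\nu$ *regular* if there is an open set $\Omega\subset B$ such that $\nu(\Omega)=1$ and $\nu$ has a density bounded below by a positive constant on $\Omega$. Up to scaling, this includes all targets in Theorem 5.1 of Chu et al.

**Theorem 5.1 (Collapse below the threshold).** Let $m\ge1$. Suppose that $\mu\ll\mathcal H^m\llcorner\mathcal M$, that $\mu(\mathcal E)>0$, and that $\nu$ is regular. Let $\varepsilon_N\to0$, and take any trained maps $\widehat T$.

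1. If $N\varepsilon_N^{m/2}\to0$, then for every compact $K\subset\Omega$,
$$\mathbb P\big(X\in\mathcal E,\ \widehat T(X+\varepsilon_NZ)\in K\big)\to0.$$
In particular, $\liminf_N\mathbb E\,D_{\rm target}(\widehat T)>0$.
2. If the noise is bounded, then $\mathbb E\,D(\widehat T)\to0$ if and only if $N\varepsilon_N^{m/2}\to\infty$.

**Example 5.2 (From the sphere to the ball).** Let $\mu$ be uniform on the unit sphere and $\nu$ uniform on $B$. On the noisy training data, the output is exactly uniform on $B$ for every $\varepsilon>0$. On new data it is asymptotically uniform if $N^{-2/(d-1)}\ll\varepsilon\ll1$. If $\varepsilon\ll N^{-2/(d-1)}$, its norm tends to $1$ in probability.

**Remark 5.3 (Flat product examples do not collapse).** Let $\mu=\mu'\otimes\delta_0$, with $\mu'$ absolutely continuous and compactly supported in $\mathbb R^m$, and let $\nu=\nu'\otimes\nu''$. For Gaussian noise, $\widehat T$ is a product of two Brenier maps.

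The normal factor sees the same law in training and testing. For the tangential factor, both input laws converge weakly to $\mu'$ whenever $\varepsilon_N\to0$. Its normalized potentials converge along subsequences, and their gradients then converge continuously at every differentiability point of the limit. Hence both output laws converge to $\nu'$.

The Perpendicular and One-to-Many benchmarks of Chu et al., and their experiment on the terminal noise level, have this product form. They cannot exhibit the collapse.

**Practical takeaway.** On curved data, an exact solution of the smoothed training problem can still be spurious on new inputs. Noise schedules should be validated on held-out points and on curved examples.

## 6. Conclusion

Noise annealing has two statistical scales. The test error is smallest at $N^{-1/m}$ when $m\ge5$, and recovery breaks down at $N^{-2/m}$ in every dimension. Neither scale depends on the difficulty of optimization.

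For $m\le3$ we obtain the threshold but not matching rates. For Gaussian noise and a general regular target, we do not decide the window $\varepsilon\asymp N^{-2/m}$. Theorem 4.1 compares noise levels for the exact semi-dual solution, and it is not a minimax statement over all estimators. All results assume that the recovery step is carried out exactly.

## A. Proofs for Section 3

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* We may assume $g(0)=0$, so that $|g(\nabla\varphi)|\le1$. Placing the derivative on the kernel gives $|\nabla F|\le I_\rho/\varepsilon$. The function $G$ is a positive mixture of translates of $\varphi$ with total weight $I_\rho/\varepsilon$. It is therefore convex and $(I_\rho/\varepsilon)$-Lipschitz.

To prove that $G-F$ is convex, first suppose that $\varphi$ and $g$ are smooth, with bounded derivatives of every positive order. Fix a unit vector $e$, and set
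$$A=\nabla^2\varphi,\qquad a=e^\top Ae,\qquad b=(\nabla g)\circ\nabla\varphi,\qquad H=(\nabla^2g)\circ\nabla\varphi.$$
Then $A,H\succeq0$, $a\ge0$, $|b|\le1$, and $\operatorname{div}b=\operatorname{tr}(HA)$. By the chain rule,
$$\partial_{ee}\big[g(\nabla\varphi)\big]=(Ae)^\top H(Ae)+\langle b,\nabla a\rangle=\operatorname{div}(ab)-\operatorname{tr}\Big(H\big[aA-(Ae)(Ae)^\top\big]\Big).$$
The Cauchy–Schwarz inequality $(v^\top Ae)^2\le a\,v^\top Av$ shows that the bracketed matrix is positive semidefinite. Hence
$$\partial_{ee}\big[g(\nabla\varphi)\big]\le\operatorname{div}(ab).$$
Evaluate at $x+\varepsilon z$, multiply by $\rho(z)$, and integrate by parts:
$$\partial_{ee}F(x)\le-\frac1\varepsilon\int\big\langle(ab)(x+\varepsilon z),\nabla\rho(z)\big\rangle dz\le\frac1\varepsilon\int a(x+\varepsilon z)|\nabla\rho(z)|\,dz=\partial_{ee}G(x).$$
Thus $G-F$ is convex.

In general, mollify $\varphi$ and $g$. The mollified functions belong to $\mathcal C$, have bounded derivatives of every positive order, and converge uniformly. Their gradients converge almost everywhere. The associated functions $F$ and $G$ converge pointwise by dominated convergence, and convexity passes to the limit. ∎

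*Proof of Theorem 3.2.* For $T=\nabla\varphi$ and $g\in\mathcal C$,
$$\int g\,d(T_\#\alpha_\varepsilon-T_\#\beta_\varepsilon)=\int F\,d(\alpha-\beta). \tag{6}$$
Write $F=G-(G-F)$. The two convex functions have Lipschitz constants at most $I_\rho/\varepsilon$ and $2I_\rho/\varepsilon$. Take the supremum over $g$. ∎

### A.2 Convex test functions control the test error

**Lemma A.1.** Let $T\in\mathcal T$ and $P=T_\#\mu_\varepsilon$. Then
$$D_{\rm target}(T)\le4\,\mathsf d(P,\nu),\qquad D_{\rm cost}(T)\le4\,\mathsf d(P,\nu)+4\varepsilon\,\mathbb E|Z|.$$

*Proof.* For $\alpha,\beta\in\mathcal P(B)$, Kantorovich duality gives
$$W_2^2(\alpha,\beta)=\int|x|^2d\alpha+\int|y|^2d\beta-2\inf_{g\in\mathcal C}\Big\{\int g^*d\alpha+\int g\,d\beta\Big\}.$$
The infimum can be restricted to $\mathcal C$ because an optimal $g$ can be taken to be a supremum of affine functions with slopes in $B$. Also, the restriction of $|y|^2/2$ to $B$ extends to an element of $\mathcal C$. Therefore
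$$|W_2^2(\alpha,P)-W_2^2(\alpha,\nu)|\le4\,\mathsf d(P,\nu). \tag{7}$$
Taking $\alpha=\nu$ proves the first claim.

Let $Y=T(X+\varepsilon Z)$. On an extension of the probability space, choose $Y'$ so that $(X,Y')$ is an optimal coupling of $\mu$ and $P$. As the gradient of a convex function, $T$ is optimal from $\mu_\varepsilon$ to $P$. Hence $\mathbb E\langle X+\varepsilon Z,Y-Y'\rangle\ge0$, and
$$0\le\mathbb E|X-Y|^2-W_2^2(\mu,P)=2\,\mathbb E\langle X,Y'-Y\rangle\le4\varepsilon\,\mathbb E|Z|.$$
Now apply (7) with $\alpha=\mu$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

Write $\mathcal N(\eta,\mathcal F)$ for the covering number of $\mathcal F$ in the uniform norm. We use two classical results.

- A uniformly bounded, uniformly Lipschitz family of convex functions on $[0,1]^m$ satisfies $\log\mathcal N(\eta)\le C\eta^{-m/2}$ (Bronshtein, 1976).
- For a class $\mathcal F$ bounded by $2$, symmetrization and Dudley's chaining bound (see von Luxburg and Bousquet, 2004, Theorem 16) give
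$$\mathbb E\sup_{F\in\mathcal F}\Big|\int F\,d(\mu_N-\mu)\Big|\le C\inf_{0<\delta\le2}\Big\{\delta+N^{-1/2}\int_\delta^2\sqrt{1+\log\mathcal N(\eta,\mathcal F)}\,d\eta\Big\}.$$

*Proof of Theorem 3.3.* Cover $\mathcal M$ by the images of finitely many $C^2$ maps $\chi_j:[0,1]^m\to\mathcal M$. Every $g\in\mathcal C$ is a supremum of affine functions with slopes in $B$. Hence $g(\chi_j(s))+L|s|^2$ is convex, for a constant $L$ depending only on the charts. By Bronshtein's bound, the class
$$\mathcal C_0=\{g|_{\mathcal M}:g\in\mathcal C,\ g(0)=0\}$$
satisfies $\log\mathcal N(\eta,\mathcal C_0)\le C\eta^{-m/2}$. This step follows Hundrieser et al. (2022).

Let $\mathcal F$ consist of the restrictions to $\mathcal M$ of $F-F(0)$, where $F$ ranges over the functions in Lemma 3.1. This class is bounded by $2$, and the lemma gives
$$\mathcal F\subset\frac{2I_\rho}{\varepsilon}(\mathcal C_0-\mathcal C_0).$$
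Thus $\log\mathcal N(\eta,\mathcal F)\le C(\varepsilon\eta)^{-m/2}$. Put $n=N\varepsilon^{m/2}$. By (6) and chaining, the left side of (3) is at most
$$C\inf_{0<\delta\le2}\Big\{\delta+n^{-1/2}\int_\delta^2\eta^{-m/4}d\eta\Big\}.$$
If $n<1$, take $\delta=2$. Otherwise let $\delta\downarrow0$ when $m\le3$, and take $\delta=n^{-2/m}$ when $m\ge4$. This proves (3). The remaining claims follow from Lemma A.1 and the triangle inequality for $\mathsf d$. ∎

*Proof of Corollary 3.4.* The first claim follows from (4). Regard $D$ as a function of the joint law of the clean input and the output. It is continuous on the $W_2$-compact set of laws on $\mathcal M\times B$ with first marginal $\mu$, and its zeros are the optimal plans. It is therefore bounded away from zero outside each neighborhood of the set of optimal plans. Markov's inequality concludes the proof. ∎

## B. Proofs for Section 4

### B.1 Every closed manifold has a convex patch

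**Lemma B.1.** There are orthonormal coordinates $\mathbb R^d=\mathbb R^m\times\mathbb R\times\mathbb R^{d-m-1}$, a closed cube $U\subset\mathbb R^m$ centered at $0$, and a $C^2$ chart
$$\chi(s)=(s,-q(s),u(s)),\qquad s\in U,$$
of $\mathcal M$, such that $|\nabla q|\le1$ and $\frac12\mathrm{Id}\preceq\nabla^2q\preceq C\,\mathrm{Id}$ on $U$. Moreover, $\chi(s)\in\mathcal E$ for all $s$ near $0$.

*Proof.* Let $x_0$ maximize $|x|$ on $\mathcal M$, and put $R=|x_0|\in(0,1]$. The vector $x_0$ is normal to $\mathcal M$ at $x_0$. Choose coordinates in which $T_{x_0}\mathcal M$ is the first factor and $x_0=(0,R,0)$.

Near $x_0$, the manifold is a graph of the stated form, with $q(0)=-R$ and $\nabla q(0)=0$. Since $|\chi(s)|\le R$,
$$-q(s)\le\sqrt{R^2-|s|^2}\le R-|s|^2/2.$$
Hence $\nabla^2q(0)\succeq\mathrm{Id}$, and the stated bounds hold on a small cube.

Put $n_s=(\nabla q(s),1,0)$. For $s,s'\in U$, strong convexity gives
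$$\langle\chi(s')-\chi(s),n_s\rangle\le-\tfrac14|s'-s|^2\le-c|\chi(s')-\chi(s)|^2.$$
The point $x_0$ is the unique maximizer of $\langle\cdot,n_0\rangle$ on $\mathcal M$. By compactness and continuity, $\langle x'-\chi(s),n_s\rangle\le-c$ for all $x'\in\mathcal M\setminus\chi(\operatorname{int}U)$ and all $s$ near $0$. Together these inequalities give (5). ∎

### B.2 Proof of Proposition 4.2

Let $\Phi$ be the standard normal distribution function, and put
$$h=N^{-1/m},\qquad\theta=\min\{1,h^2/\varepsilon\}.$$
The sample is fixed throughout this proof.

**Step 1: The example.** Take $U,\chi,q$ from Lemma B.1. The map $\nabla q$ is bi-Lipschitz from $U$ onto $Q=\nabla q(U)$. Let $\sigma$ be its inverse, and let $\lambda=(\nabla q)_\#\mathrm{Unif}(U)$, which has a bounded density. Define
$$J(y)=\tfrac12(y,1,0),\qquad\nu=\tfrac12\delta_0+\tfrac12J_\#\lambda.$$
For $s\in U$ and $y\in Q$, put
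$$q^*(y)=\langle\sigma(y),y\rangle-q(\sigma(y)),\qquad\Gamma(s,y)=q(s)+q^*(y)-\langle s,y\rangle.$$
The Hessian bounds imply
$$c|y-\nabla q(s)|^2\le\Gamma(s,y)\le C|y-\nabla q(s)|^2. \tag{8}$$

Let $\tau$ be the mass that $\widehat T_\#\mu_\varepsilon$ gives to $J(Q)$. Since $|J(y)|\ge\frac12$,
$$D_{\rm target}(\widehat T)\ge\tfrac14\big(\tau-\tfrac12\big). \tag{9}$$
It remains to bound $\tau$ from below.

**Step 2: The form of the trained map.** Write $\widehat T=\nabla\varphi$. The training source has a positive density, so $\widehat T$ takes values in $\{0\}\cup J(Q)$ almost everywhere. Both parts receive positive mass. Thus the conjugate $\varphi^*$ is finite at $0$ and somewhere on $J(Q)$. Normalize $\varphi^*(0)=0$, and set
$$f(v)=\max_{y\in Q}\{\langle v,y\rangle-2\varphi^*(J(y))\},\qquad v\in\mathbb R^m.$$
This function is finite, convex and 1-Lipschitz, and $\nabla f\in Q$ almost everywhere.

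For almost every $w=(v,t,u)$, the point $\widehat T(w)$ is the unique maximizer of $\langle w,\cdot\rangle-\varphi^*$. The best value on $J(Q)$ is $(t+f(v))/2$, and the value at $0$ is $0$. Therefore
$$\widehat T(v,t,u)=J(\nabla f(v))\,\mathbf 1\{t+f(v)>0\}\quad\text{almost everywhere}.$$
Define
$$\ell(s,z)=\frac{f(s+\varepsilon z)-q(s)}{\varepsilon},$$
which is 1-Lipschitz in $z$. Given the clean input $\chi(s)$ and the first $m$ noise coordinates $z$, the output lies in $J(Q)$ with probability $\Phi(\ell(s,z))$.

Let $S\sim N^{-1}\sum_i\delta_{s_i}$, $Z_1,Z_2\sim\mathcal N(0,\mathrm{Id}_m)$ and $\zeta\sim\mathcal N(0,1)$ be independent. For $j=1,2$, set
$$\ell_j=\ell(S,Z_j),\qquad Y_j=\nabla f(S+\varepsilon Z_j),\qquad R_j=|Y_j-\nabla q(S)|.$$
The training constraint (2) says that, for all bounded measurable $g$,
$$\mathbb E\big[\Phi(\ell_1)g(Y_1)\big]=\tfrac12\int g\,d\lambda. \tag{10}$$

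**Step 3: An energy estimate.** We claim that
$$a:=\big(\mathbb E[\Phi(\ell_1)R_1^2]\big)^{1/2}\le C(\omega+\varepsilon). \tag{11}$$
Let $W=\chi(S)+\varepsilon Z$ be a training input whose first $m+1$ noise coordinates are $(Z_1,\zeta)$. Put $\xi=\zeta+\langle Z_1,\nabla q(S)\rangle$.

Consider an output $J(Y)\mathbf 1_{\mathcal A}$, where $\mathbb P(\mathcal A)=\frac12$ and $Y$ has law $\lambda$ given $\mathcal A$. Such an output has law $\nu$, and
$$2\,\mathbb E\big[\langle W,J(Y)\rangle\mathbf 1_{\mathcal A}\big]=\tfrac12\int q^*d\lambda-\mathbb E\big[\Gamma(S,Y)\mathbf 1_{\mathcal A}\big]+\varepsilon\,\mathbb E\big[\langle Z_1,Y-\nabla q(S)\rangle\mathbf 1_{\mathcal A}\big]+\varepsilon\,\mathbb E[\xi\mathbf 1_{\mathcal A}].$$
The trained map corresponds to $\mathcal A=\{\zeta+\ell_1>0\}$ and $Y=Y_1$. It maximizes this expression, because it is an optimal transport map.

For a competitor, couple $S$ optimally with $S'\sim\mathrm{Unif}(U)$, independently of the noise. Take $Y=\nabla q(S')$ and $\mathcal A=\{\xi>0\}$. This event has conditional probability $\frac12$ given $(S,S')$, so the competitor is admissible. It also maximizes $\mathbb E[\xi\mathbf 1_{\mathcal A}]$ among all events. Comparing the two values, and using (8) and Cauchy–Schwarz, gives
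$$ca^2-\varepsilon\sqrt m\,a\le C\omega^2+C\varepsilon\omega.$$
This implies (11).

**Step 4: Training outputs generate test inputs.** Apply (10) with $g(y)=\mathbb E\,\Phi(\ell(\sigma(y),Z_2))$. Since $\sigma_\#\lambda=\mathrm{Unif}(U)$,
$$\frac\tau2=\mathbb E\big[\Phi(\ell_1)\,\Phi\big(\ell(\sigma(Y_1),Z_2)\big)\big]. \tag{12}$$
Convexity of $f$ gives
$$f(\sigma(Y_1)+\varepsilon Z_2)\ge f(S+\varepsilon Z_1)+\langle Y_1,\sigma(Y_1)-S+\varepsilon(Z_2-Z_1)\rangle,$$
$$f(S+\varepsilon Z_1)\ge f(S+\varepsilon Z_2)+\varepsilon\langle Y_2,Z_1-Z_2\rangle.$$
Combine these, subtract $q(\sigma(Y_1))$, and divide by $\varepsilon$. With $\Delta=\langle Y_1-Y_2,Z_1-Z_2\rangle$, we obtain
$$\ell(\sigma(Y_1),Z_2)\ge\ell_2-\Delta+\frac{\Gamma(S,Y_1)}\varepsilon,\qquad0\le\Delta\le|Z_1-Z_2|(R_1+R_2). \tag{13}$$
The term $\Gamma/\varepsilon$ is the effect of curvature.

Define the nonnegative variables
$$\mathsf G=\Phi\Big(\ell_2-\Delta+\frac{\Gamma(S,Y_1)}\varepsilon\Big)-\Phi(\ell_2-\Delta),\qquad\mathsf L=\Phi(\ell_2)-\Phi(\ell_2-\Delta).$$
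Let $p=\mathbb E[\Phi(\ell_1)\mid S]$. By (10), $\mathbb Ep=\frac12$. Conditional independence gives $\mathbb E[\Phi(\ell_1)\Phi(\ell_2)]=\frac14+\operatorname{Var}p$. Thus (12) and (13) yield
$$\frac\tau2-\frac14\ge\operatorname{Var}p+\mathbb E[\Phi(\ell_1)\mathsf G]-\mathbb E[\Phi(\ell_1)\mathsf L]. \tag{14}$$

**Step 5: The loss is small.** The elementary bound $\Phi'\le C\sqrt\Phi$ and the monotonicity of $\Phi$ give $\mathsf L\le C\Delta\sqrt{\Phi(\ell_2)}$. By (13) and Cauchy–Schwarz,
$$\mathbb E[\Phi(\ell_1)\mathsf L]\le C\,\mathbb E\Big[|Z_1-Z_2|\Big(\sqrt{\Phi(\ell_1)}R_1+\sqrt{\Phi(\ell_2)}R_2\Big)\Big]\le Ca. \tag{15}$$

**Step 6: The gain has order $\theta$.** Since $\lambda$ has a bounded density, there is $c_0>0$ such that the $N$ balls $B(\nabla q(s_i),c_0h)$ have total $\lambda$-mass at most $\frac12$. By (10),
$$\mathbb E\big[\Phi(\ell_1)\mathbf 1\{R_1\ge c_0h\}\big]\ge\tfrac14.$$
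Choose $b$ with $\mathbb P(|Z_1|>b)\le\frac1{32}$, and let
$$\mathcal G=\big\{R_1\ge c_0h,\ \ |Z_1|\le b,\ \ |Z_2|\le b,\ \ |p-\tfrac12|\le\tfrac14\big\}.$$
Chebyshev's inequality gives
$$\mathbb E[\Phi(\ell_1)\mathbf 1_{\mathcal G}]\ge\tfrac3{16}-16\operatorname{Var}p.$$

Because $\ell(S,\cdot)$ is 1-Lipschitz,
$$p\ge\tfrac{31}{32}\Phi(\ell(S,0)-b),\qquad1-p\ge\tfrac{31}{32}\Phi(-\ell(S,0)-b).$$
Since $\frac{31}{32}\Phi(1)>\frac34$, we have $|\ell(S,0)|\le b+1$ on $\mathcal G$. On this event, $\Delta\le4b$ and hence $|\ell_2-\Delta|\le6b+1$. Also $\Gamma(S,Y_1)\ge ch^2$, by (8).

It follows that $\mathsf G\ge c_1\theta$ on $\mathcal G$, for a constant $c_1\in(0,\frac1{16}]$. Therefore
$$\operatorname{Var}p+\mathbb E[\Phi(\ell_1)\mathsf G]\ge\operatorname{Var}p+c_1\theta\big(\tfrac3{16}-16\operatorname{Var}p\big)\ge\tfrac3{16}c_1\theta.$$
Together with (11), (14) and (15), this gives $\tau-\frac12\ge c\theta-C(\omega+\varepsilon)$. Now apply (9). ∎

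### B.3 Proof of Proposition 4.3

Let $2\delta\in(0,2]$ be the diameter of a connected component of $\mathcal M$. By connectedness, there are points $\bar x\pm\delta\varepsilon e\in\mathcal M$ with $|e|=1$ and $\bar x\in B$. Let $\mu$ be uniform on these two points, and let $\nu$ be uniform on $\{e,-e\}$.

Fix the sample. Write a new clean input as $X=\bar x+\delta\varepsilon\eta e$ and its output as $Y=\eta'e$, where $\eta,\eta'\in\{\pm1\}$. Put $\beta=\mathbb E\eta'$. Then $D_{\rm target}=2|\beta|$.

An optimal plan matches the signs, so
$$\mathbb E|X-Y|^2-W_2^2(\mu,\nu)=4\delta\varepsilon\,\mathbb P(\eta'\ne\eta)-2\beta\langle\bar x,e\rangle.$$
The sign $\eta'$ is a function of $X+\varepsilon Z$. Its error probability is at least the Bayes error for testing $\mathcal N(\delta,1)$ against $\mathcal N(-\delta,1)$, which is $\Phi(-\delta)\ge\Phi(-1)$. Hence
$$D_{\rm cost}\ge4\delta\Phi(-1)\varepsilon-2|\beta|.$$
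Adding $D_{\rm target}$ proves the claim. ∎

### B.4 Proof of Theorem 4.1

The upper bounds follow from (4) and $D\le8$.

For the lower bound, keep the notation $h,\theta$ of Appendix B.2. For independent uniform points in a cube of dimension $m\ge3$, one has $\mathbb E\omega^2\le CN^{-2/m}$ (see Goldman and Trevisan, 2021). Thus, for $\varepsilon\le h$, the pair in Proposition 4.2 satisfies
$$\mathbb E\,D(\widehat T)\ge c\theta-Ch.$$
Choose $c_2\in(0,1]$ with $Cc_2\le c/2$, and choose $N_0$ so that $h\le c_2$ for $N\ge N_0$.

If $\varepsilon\le c_2h$, then $\theta\ge h/c_2$, so $\mathbb E\,D(\widehat T)\ge c\theta/2$. In this range, $\min\{1,\varepsilon+h^2/\varepsilon\}\le2\theta$.

If $\varepsilon>c_2h$, then $\varepsilon+h^2/\varepsilon\le(1+c_2^{-2})\varepsilon$, and Proposition 4.3 applies. ∎

## C. Proof of Theorem 5.1

**Step 1: A set of outward directions.** For an integer $k\ge1$, let $\mathcal E_k$ consist of the points $x$ that satisfy (5) with $\kappa=1/k$ and also satisfy
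$$\mu(B(x,r))\le kr^m\qquad\text{for all }r>0.$$
By Lebesgue differentiation on $\mathcal M$, the sets $\mathcal E_k$ increase to $\mathcal E$ up to a $\mu$-null set.

Fix $x\in\mathcal E_k$ and a corresponding vector $n$. Since $\mathcal M$ is compact and $C^2$, there is $L\ge1$ such that, for all $x'\in\mathcal M$, the component of $x'-x$ normal to $T_x\mathcal M$ has length at most $L|x'-x|^2$. For $0<r\le1$, let
$$\mathcal V_r=\Big\{n+v_\parallel+v_\perp:\ v_\parallel\in T_x\mathcal M,\ v_\perp\perp T_x\mathcal M,\ |v_\parallel|<\frac r{4k},\ |v_\perp|<\frac1{4kL}\Big\}.$$
This set lies in $B(0,2)$ and has Lebesgue measure $c_kr^m$ for some $c_k>0$. By (5),
$$\langle v,x'-x\rangle\le-\frac{|x'-x|^2}{2k}\qquad\text{if }v\in\mathcal V_r,\ x'\in\mathcal M,\ |x'-x|\ge r. \tag{16}$$

**Step 2: An interior output requires nearby training mass.** Fix a compact set $K\subset\Omega$, and choose $\delta>0$ with $K+B(0,2\delta)\subset\Omega$. From now on, constants may also depend on $k$, $K$ and $\nu$. We evaluate $\widehat T$ only where its potential is differentiable, which excludes only null sets of noise values.

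Suppose that
$$\min_i|X_i-x|>r,\qquad|z|\le\frac{r^2}{8k\varepsilon},\qquad y:=\widehat T(x+\varepsilon z)\in K. \tag{17}$$
Then $y+\delta\mathcal V_r\subset\Omega$, so $\nu(y+\delta\mathcal V_r)\ge cr^m$.

Suppose also that $\widehat T(X_i+\varepsilon z')=y+\delta v$ with $v\in\mathcal V_r$. Monotonicity of $\widehat T$ and (16) give
$$0\le\langle v,X_i-x+\varepsilon(z'-z)\rangle\le-\frac{|X_i-x|^2}{2k}+2\varepsilon|z'|+2\varepsilon|z|.$$
By (17), $2\varepsilon|z|\le|X_i-x|^2/(4k)$. Hence $|X_i-x|^2\le8k\varepsilon|z'|$.

Let $Z'$ be an independent copy of $Z$. The training constraint (2) now shows that (17) implies
$$cr^m\le\Theta:=\frac1N\sum_{i=1}^N\mathbb P_{Z'}\big(|X_i-x|^2\le8k\varepsilon|Z'|\big). \tag{18}$$
The variable $\Theta$ depends on the sample and on $x$, but not on $z$ or $\widehat T$.

**Step 3: The limit in part 1.** Since $x\in\mathcal E_k$,
$$\mathbb E\Theta\le k(8k\varepsilon)^{m/2}\,\mathbb E|Z|^{m/2}.$$
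A union bound and Markov's inequality give
$$\mathbb P\big(\widehat T(x+\varepsilon Z)\in K\big)\le kNr^m+\mathbb P\Big(|Z|>\frac{r^2}{8k\varepsilon}\Big)+C\Big(\frac{\sqrt\varepsilon}r\Big)^m.$$
If $N\varepsilon_N^{m/2}\to0$, choose $\sqrt{\varepsilon_N}\ll r\ll N^{-1/m}$. All three terms then tend to zero. Integrating over $x\in\mathcal E_k$ and letting $k\to\infty$ proves the limit in part 1.

**Step 4: Bounded noise at the critical scale.** Suppose $|Z|\le b$ and $N\varepsilon_N^{m/2}$ stays bounded along a subsequence. Fix $k$ with $\mu(\mathcal E_k)>0$, and set $r^2=9kb\varepsilon_N$. Then $r\le1$ for large $N$, and the second condition in (17) always holds.

If $x\in\mathcal E_k$ and $B(x,r)$ contains no sample, then $\Theta=0$. By (18), $\widehat T(x+\varepsilon_NZ)$ almost surely lies in no compact subset of $\Omega$. Consequently,
$$\mathbb P\big(\widehat T(X+\varepsilon_NZ)\notin\Omega\big)\ge\mu(\mathcal E_k)(1-kr^m)^N.$$
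Along the subsequence, $Nr^m$ is bounded, so the right side is bounded away from zero for large $N$.

**Step 5: From escaped mass to test error.** Let $\widehat P=\widehat T_\#\mu_{\varepsilon_N}$. In both Step 3 and Step 4, there is $\gamma>0$ such that, along the relevant sequence,
$$\liminf\mathbb E\,\widehat P(K^c)\ge\gamma\qquad\text{for every compact }K\subset\Omega.$$
Choose compact sets $K_0\subset\operatorname{int}K$ and $K\subset\Omega$ with $\nu(K_0)\ge1-\gamma/2$. Every coupling of $\widehat P$ and $\nu$ moves mass at least $\widehat P(K^c)-\gamma/2$ from $K^c$ to $K_0$. Hence
$$\liminf\mathbb E\,D_{\rm target}(\widehat T)\ge\frac\gamma2\operatorname{dist}(K_0,K^c)^2>0.$$
This completes part 1 and proves necessity in part 2. Sufficiency in part 2 is Corollary 3.4. ∎

## D. Related Works

**Smoothing in SNOT.** Choi et al. (2025) introduced the smoothing scheme and studied convergence of the population plans. Chu et al. (2026) is the closest work, and the question, the scale $\varepsilon_{\rm stat}$ and the evaluation criteria used here are taken from it. Their finite-sample theorem bounds the $W_2$ error of the training plan, with one noise draw per sample and a regular target. The present results concern the recovered map on new inputs. The overfitting term and the threshold $N^{-2/m}$ do not appear in their bound.

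**Estimation of transport maps.** Hütter and Rigollet (2021) and Manole et al. (2024) obtain rates under smoothness and strong convexity of the potential. Tarasov et al. (2025) prove generalization bounds for adversarial semi-dual solvers with absolutely continuous measures and strongly convex potentials. Pooladian et al. (2023) and Cazelles et al. (2026) allow discontinuous maps, with a source whose density on $\mathbb R^d$ is bounded. These hypotheses need not hold uniformly as a source on a manifold is annealed. Balakrishnan (2026) studies the distance from an estimator to the set of valid transport maps, a loss closely related to $D_{\rm target}$.

**Origins of the tools.** The use of convex-function entropy to obtain the rate $N^{-2/m}$ for transport *costs* follows Chizat et al. (2020) and, for intrinsic dimension, Hundrieser et al. (2022). Lemma 3.1 is what makes that estimate available for the *outputs* of a learned map. For quadratic $g$, the identity in its proof is the classical divergence form of the $2\times2$ minors of a Hessian.

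The smoothed recovery step is a perturbed optimizer in the sense of Berthet et al. (2020). The first-order Lipschitz bound for Gaussian perturbations is standard and is used for generalization by Parmentier (2021). Applied here, it gives only $N^{-1/m}/\varepsilon$.

Finally, $N^{-2/m}$ is the familiar scale of the gap between a convex hypersurface and a random inscribed polytope (Schütt and Werner, 2003). That picture motivates Appendix C, where testing monotonicity on a thin set of directions is a standard device from the theory of monotone maps.
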